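\documentclass[10pt,oneside]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Hi}{\mathcal H}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\RP}{\left[0,+\infty\right[}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\persp}[1]{\widetilde{#1}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\Argmin}{Argmin}
\setlist[enumerate]{label=\normalfont(\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\title{\Large\textbf{An exact convergence criterion for the alternating minimization\\ of perspective functions}}
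\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper we determine which perspective functions can be minimized by alternating between the variable and the scale. For a lower semicontinuous convex function on a Hilbert space whose domain has nonempty interior, a single logarithmic inequality decides the question. If it holds, every bounded interior orbit is minimizing, with an $O(\ln k/k)$ estimate, whatever convex terms are added to the two blocks. If it fails, there are two compact convex sets on which the algorithm keeps strictly positive scales and converges to a nonoptimal point. We deduce that the alternating minimization theorem of Csisz\'ar and Tusn\'ady holds for the divergence generated by $\varphi$ if and only if $\varphi$ is of class $C^2$, $t\varphi''(t)$ is nonincreasing, and $t^2\varphi''(t)$ is nondecreasing. We also prove that the classical sufficient condition for the convergence of the entropy-like proximal method is necessary.
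\end{abstract}

\section{Introduction}
\label{sec:1}
In this paper we study the minimization of
\begin{equation}
\label{e:prob}
\Phi(x,\eta)=F(x)+G(\eta)+D(x,\eta),\qquad\text{where}\quad D(x,\eta)=\sum_{i=1}^m\persp f(x_i,\eta_i).
\end{equation}
Here $\persp f$ is the perspective of a convex function $f$ on a real Hilbert space $\Hi$, and $F$ and $G$ are convex. This model occurs in robust regression with unknown scales \cite{Huber,CM20}, dynamic optimal transport \cite{BB}, rate-distortion theory and maximum likelihood estimation \cite{Blahut,CT}, sparse recovery \cite{Beck,SV}, and nonquadratic penalty methods \cite{IST,TB}. Its traditional treatment is the alternating scheme
\begin{equation}
\label{e:alt}
(\forall k\ge1)\qquad x^k\in\Argmin\big(F+D(\cdot,\eta^{k-1})\big),\qquad
\eta^k\in\Argmin\big(G+D(x^k,\cdot)\big).
\end{equation}
The Blahut--Arimoto algorithm, iteratively reweighted least squares, and the exponential method of multipliers are of this type. A more recent approach updates the variable and the scale jointly, through the proximity operator of $\persp f$. After \cite{CM18,CM20}, Brice\~no-Arias and Vivar-Vargas \cite{BV} computed this operator for an arbitrary $f$, together with an exact test for the vanishing of the scale; see also \cite{Banjac,BCS,BV2}. Joint proximal methods are thus available for every $f$, and it is natural to ask for which $f$ the simpler scheme \eqref{e:alt} can be trusted instead.

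The difficulty again comes from vanishing scales. General results on block coordinate descent \cite{Beck,Tseng} need a smoothness or regularity property of the coupling term, which a perspective typically lacks at the origin. A scale that becomes exactly zero can stop the algorithm prematurely \cite[Appendix~A]{SV}, but such examples say nothing about orbits whose scales stay positive. For the Kullback--Leibler divergence, Csisz\'ar and Tusn\'ady \cite{CT} proved in 1984 that alternating minimization between two arbitrary convex sets of probability measures reaches the infimum, given a starting point with large enough support. Their proof rests on a five-point inequality. This method has been adapted to jointly convex Bregman distances \cite{BCN,EL}, to the Hellinger and Pearson distances on the particular sets underlying EM-like algorithms \cite{EL}, and to general costs \cite{LA}; see the survey \cite{Byrne}. When $G=0$ and $\Hi=\R$, \eqref{e:alt} contains the entropy-like proximal method, whose convergence is known for kernels such that $\varphi'(t)\le\varphi''(1)\ln t$ \cite{IST,Teboulle}. All of these are sufficient conditions. To our knowledge, no characterization is available in either setting.

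Our aim is to give such a characterization, with no assumption of smoothness, strict convexity, or radiality on $f$, and none on the domain of its conjugate. The criterion is inequality \eqref{e:L} below. For Csisz\'ar divergences it takes the explicit form
\begin{equation}
\label{e:mono}
t\mapsto t\varphi''(t)\ \text{is nonincreasing}\quad\text{and}\quad t\mapsto t^2\varphi''(t)\ \text{is nondecreasing}.
\end{equation}
Thus the Kullback--Leibler divergence and its reverse are the two borderline cases. On finite alphabets, the theorem of Csisz\'ar and Tusn\'ady extends to the Jensen--Shannon and Jeffreys divergences, and it is false for the $\chi^2$ and triangular divergences, even along strictly positive orbits.

Section~\ref{sec:2} collects notation and preliminary facts. Section~\ref{sec:3} contains the criterion, its form for divergences, and its counterpart for the entropy-like proximal method. Section~\ref{sec:4} is devoted to examples.

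\section{Notation and preliminaries}
\label{sec:2}
\subsection{Notation}
We denote inner products by $\scal{\cdot}{\cdot}$ and the class of proper lower semicontinuous convex functions on $\Hi$ by $\Gamma_0(\Hi)$. The conjugate, the subdifferential, and the recession function of $f$ are $f^*$, $\partial f$, and $\rec f$. The indicator function of a set $P$ is $\iota_P$. The Fenchel--Young inequality reads
\begin{equation}
\label{e:FY}
\scal wu-f(w)\le f^*(u),\quad\text{with equality if and only if }u\in\partial f(w).
\end{equation}
We use the following facts from \cite[Chapter~16]{BC}. A function in $\Gamma_0(\Hi)$ is continuous and subdifferentiable on the interior of its domain. The subdifferential sum rule holds when this interior meets the domain of the other summand, and the chain rule holds when it meets the range of the linear operator. Throughout,
\[
f\in\Gamma_0(\Hi)\qquad\text{and}\qquad U=\inter\dom f\neq\varnothing .
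\]

\subsection{Perspective functions and properties}
\begin{definition}
The \emph{perspective} of $f$ is given by $\persp f(x,\eta)=\eta f(x/\eta)$ if $\eta>0$, by $\persp f(x,0)=(\rec f)(x)$, and by $\persp f(x,\eta)=+\infty$ if $\eta<0$.
\end{definition}
The function $\persp f$ belongs to $\Gamma_0(\Hi\oplus\R)$ and is positively homogeneous \cite[Proposition~2.3]{C18}. The interior of its domain consists of the pairs such that $\eta>0$ and $x/\eta\in U$. For $e\in U$, we set
\[
J_e=\{s>0\mid se\in U\},\qquad \varphi_e(s)=f(se),\qquad \chi_e(s)=s\varphi_e'(s)-\varphi_e(s),
\]
where $\chi_e$ is defined at the points of the open interval $J_e$ at which $\varphi_e$ is differentiable.

\begin{lemma}
\label{l:ray}
Let $e\in U$ and $s\in J_e$.
\begin{enumerate}
\item\label{l:rayi} We have $\partial\varphi_e(s)=\{\scal eu\mid u\in\partial f(se)\}$, and $f^*(u)=s\scal eu-\varphi_e(s)$ for $u\in\partial f(se)$. Hence $\varphi_e$ is differentiable at $s$ if and only if $f^*$ is constant on $\partial f(se)$, and the constant is then $\chi_e(s)$.
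\item\label{l:rayii} If $\varphi_e$ is differentiable at $s$ and at $r\in J_e$, then $\chi_e(r)-\chi_e(s)\ge s(\varphi_e'(r)-\varphi_e'(s))$.
\item\label{l:rayiii} If $\eta>0$ and $x=\eta e$, then $\partial\big(\persp f(\cdot,\eta)\big)(x)=\partial f(e)$ and $\partial\big(\persp f(x,\cdot)\big)(\eta)=-f^*(\partial f(e))$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:rayi}: Apply the chain rule and \eqref{e:FY}.

\ref{l:rayii}: This is the inequality $\varphi_e(s)\ge\varphi_e(r)+(s-r)\varphi_e'(r)$.

\ref{l:rayiii}: The first identity is immediate. The one-sided derivatives of $\theta\mapsto\theta\varphi_e(\eta/\theta)$ at $\theta=\eta$ are the endpoints of $\varphi_e(1)-\partial\varphi_e(1)$, so the second follows from \ref{l:rayi}.
\end{proof}

\subsection{Preliminaries on alternating minimization}
Let $F\in\Gamma_0(\Hi^m)$ and $G\in\Gamma_0(\R^m)$. A pair $(x,\eta)$ is \emph{interior} if $\eta_i>0$ and $x_i/\eta_i\in U$ for every $i$.

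\begin{definition}
An \emph{interior orbit} is a sequence satisfying \eqref{e:alt} such that, for every $k\ge1$, the pairs $(x^k,\eta^{k-1})$ and $(x^k,\eta^k)$ are interior and lie in $\dom\Phi$.
\end{definition}
The scales of an interior orbit may tend to zero. By the sum rule and Lemma~\ref{l:ray}\ref{l:rayiii}, at interior pairs \eqref{e:alt} amounts to the existence of $u^k\in\Hi^m$ and $\nu^k\in\R^m$ such that
\begin{equation}
\label{e:opt}
-u^k\in\partial F(x^k),\quad \nu^k\in\partial G(\eta^k),\quad
u_i^k\in\partial f\big(x_i^k/\eta_i^{k-1}\big),\quad
\nu_i^k\in f^*\big(\partial f(x_i^k/\eta_i^k)\big).
\end{equation}

\begin{definition}
A triple $(u,\nu,t)\in\Hi\times\R\times\RPP$ is \emph{admissible}, with base $b\in U$, if $tb\in U$, $u\in\partial f(tb)$, and $\nu\in f^*(\partial f(b))$. We say that $f$ satisfies \eqref{e:L} if there exists $\kappa\colon U\to\RP$ such that, for every $w\in U$ and every admissible triple,
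\begin{equation}
\label{e:L}\tag{L}
\scal wu-f(w)-\nu\le\kappa(w)\ln t .
\end{equation}
\end{definition}
In \eqref{e:opt}, the triple $(u_i^k,\nu_i^k,\eta_i^k/\eta_i^{k-1})$ is admissible. If $f$ is twice differentiable on $U$, taking $b=w$ and $t\to1$ determines $\kappa$, and \eqref{e:L} becomes
\[
\scal{w}{\nabla f(tb)}-f(w)+f(b)-\scal{b}{\nabla f(b)}\le\scal{w}{\nabla^2f(w)w}\ln t
\qquad(w,\ b,\ tb\in U,\ t>0).
\]

\begin{lemma}
\label{l:L}
Suppose that $f$ satisfies \eqref{e:L}.
\begin{enumerate}
\item\label{l:Li} For every $e\in U$, $\varphi_e$ is differentiable on $J_e$, $s\mapsto\kappa(se)$ is nondecreasing on $J_e$, and
\begin{equation}
\label{e:two}
(\forall r,s\in J_e)\qquad s\big(\varphi_e'(r)-\varphi_e'(s)\big)\le\kappa(se)\ln(r/s)\le\chi_e(r)-\chi_e(s).
\end{equation}
\item\label{l:Lii} There is a function $\Lambda$, the sum of a positive multiple of $D$ and a continuous linear form, such that
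\begin{equation}
\label{e:Lambda}
\sum_{i=1}^m\zeta_i\kappa(z_i/\zeta_i)\le\Lambda(z,\zeta)\quad\text{for every interior pair }(z,\zeta).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:Li}: For $w=b=se$ and $t=1$, \eqref{e:L} gives $f^*(u)\le f^*(v)$ for all $u,v\in\partial f(se)$. Differentiability then follows from Lemma~\ref{l:ray}\ref{l:rayi}. The two inequalities in \eqref{e:two} are \eqref{e:L} for $(w,b,t)=(se,se,r/s)$ and for $(w,b,t)=(se,re,s/r)$. If $s<r$, using the second one in both orders gives $\kappa(se)\ln(r/s)\le\chi_e(r)-\chi_e(s)\le\kappa(re)\ln(r/s)$.

\ref{l:Lii}: Since $U$ is open, there is an admissible triple $(u,\nu,t)$ with $t<1$. It yields $\kappa(w)\le(f(w)+\nu-\scal wu)/\ln(1/t)$ on $U$. Take $w=z_i/\zeta_i$, multiply by $\zeta_i$, and sum.
\end{proof}

\begin{lemma}
\label{l:plane}
Let $S\subset\R^2$ contain a point $(\ell,E)$ with $\ell<0$, and no point $(0,E)$ with $E>0$. Suppose that no $\kappa\ge0$ satisfies $E\le\kappa\ell$ for all $(\ell,E)\in S$. Then some finite sum $(\ell,E)$ of points of $S$, with repetitions allowed, satisfies $\ell<0<E$.
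\end{lemma}
\begin{proof}
Set $\kappa=\inf\{E/\ell\mid(\ell,E)\in S,\ \ell<0\}$. If $\kappa<0$, a single point suffices. Otherwise $E\le\kappa\ell$ at all points of $S$ with $\ell\le0$. Hence $S$ contains points $(\ell,E)$ and $(\ell',E')$ with $\ell<0<\ell'$ and $E/\ell<E'/\ell'$. The combination $\ell'(\ell,E)+|\ell|(\ell',E')$ has zero first coordinate and positive second coordinate. Replace its coefficients by nearby positive rationals which make the first coordinate negative, and clear denominators.
\end{proof}

\section{Main results}
\label{sec:3}
The results recalled in Section~\ref{sec:1} concern particular coupling terms. The next theorem applies to every $f$ with $U\ne\varnothing$. The telescoping of logarithms in its first part comes from \cite{CT,IST}. In its second part we prescribe an orbit and then build convex data around it, a strategy used for other algorithms in \cite{BP}.

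\begin{theorem}
\label{t:main}
Let $f\in\Gamma_0(\Hi)$ be such that $U=\inter\dom f\ne\varnothing$.
\begin{enumerate}
\item\label{t:i} Suppose that $f$ satisfies \eqref{e:L}. Let $m\ge1$, $F\in\Gamma_0(\Hi^m)$, and $G\in\Gamma_0(\R^m)$, and consider a bounded interior orbit. With $\Lambda$ as in Lemma~\ref{l:L}, the numbers $B=\sup_{k\ge1}\Lambda(x^k,\eta^{k-1})$ and $R=\sup_{k\ge0}\max_i\ln(\eta_i^k/\eta_i^0)$ are finite. Moreover, for every $(z,\zeta)\in\dom\Phi$ and every $k\ge1$,
\begin{equation}
\label{e:rate}
\Phi(x^k,\eta^k)-\Phi(z,\zeta)\le\frac{\Phi(x^1,\eta^0)-\Phi(z,\zeta)+R\Lambda(z,\zeta)+B(1+\ln k)}{k+1}.
\end{equation}
In particular, $\Phi(x^k,\eta^k)\to\inf\Phi$.
\item\label{t:ii} Suppose that $f$ does not satisfy \eqref{e:L}. Then there exist $m\ge1$, compact convex sets $P\subset\Hi^m$ and $Q\subset\R^m$, and a convergent interior orbit for $F=\iota_P$ and $G=\iota_Q$, such that all the subproblems in \eqref{e:alt} have unique solutions and
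\[
\lim_{k\to+\infty}\Phi(x^k,\eta^k)>\min\Phi .
\]
If $f$ is G\^ateaux differentiable on $U$, then \eqref{e:alt} generates the same iterates from every initial scale in a neighborhood of $\eta^0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{t:i}: Set $\Phi_0=\Phi(x^1,\eta^0)$ and $\Phi_k=\Phi(x^k,\eta^k)$, so that $\Phi_k\le\Phi(x^k,\eta^{k-1})\le\Phi_{k-1}$. The functions $F$ and $G$ have continuous affine minorants and the orbit is bounded. Hence $D(x^k,\eta^{k-1})$ is bounded above, and $B$ and $R$ lie in $\RP$.

Assume first that $(z,\zeta)$ is interior, and set $c_i=\zeta_i\kappa(z_i/\zeta_i)$. Fix $k\ge1$, take $(u^k,\nu^k)$ as in \eqref{e:opt}, and set $t_i=\eta_i^k/\eta_i^{k-1}$. By \eqref{e:opt} and \eqref{e:L},
\begin{gather*}
F(z)\ge F(x^k)-\scal{u^k}{z-x^k},\qquad G(\zeta)\ge G(\eta^k)+\scal{\nu^k}{\zeta-\eta^k},\\
\persp f(z_i,\zeta_i)\ge\scal{z_i}{u_i^k}-\zeta_i\nu_i^k-c_i\ln t_i .
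\end{gather*}
Adding these inequalities, we obtain
\begin{equation}
\label{e:step}
\Phi_k-\Phi(z,\zeta)\le\sum_{i=1}^m\big(c_i\ln t_i+E_i\big),\quad\text{where}\quad
E_i=\persp f(x_i^k,\eta_i^k)+\eta_i^k\nu_i^k-\scal{x_i^k}{u_i^k}.
\end{equation}
The terms $E_i$ do not telescope in general, so we compare them with the decrease of $\Phi$. Set
\[
\Delta_i=\persp f(x_i^k,\eta_i^{k-1})-\persp f(x_i^k,\eta_i^k)+\nu_i^k(\eta_i^{k-1}-\eta_i^k)
\quad\text{and}\quad B_i=\eta_i^{k-1}\kappa\big(x_i^k/\eta_i^{k-1}\big).
\]
Lemma~\ref{l:ray}\ref{l:rayiii} gives $\Delta_i\ge0$, the inclusion $\nu^k\in\partial G(\eta^k)$ gives $\sum_i\Delta_i\le\Phi_{k-1}-\Phi_k$, and \eqref{e:Lambda} gives $\sum_iB_i\le B$. We claim that
\begin{equation}
\label{e:claim}
E_i\le k\Delta_i+B_i/k .
\end{equation}
Write $e=x_i^k/\eta_i^k$ and $t=t_i$. By Lemma~\ref{l:ray}\ref{l:rayi}, $E_i=\eta_i^{k-1}t\,(\varphi_e'(1)-\varphi_e'(t))$, which is nonpositive if $t\ge1$. If $t<1$, Lemma~\ref{l:L}\ref{l:Li} yields $E_i\le B_i\ell$, where $\ell=\ln(1/t)$. With $h=1-t$, it also yields
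\[
\Delta_i=\eta_i^{k-1}\int_t^1\big(\chi_e(1)-\chi_e(t/s)\big)\,ds\ge B_i\int_t^1\ln(s/t)\,ds=B_i(\ell-h).
\]
It remains to check that $\ell\le k(\ell-h)+1/k$, that is, $h\le(k-1)(\ell-h)+1/k$. This is clear for $k=1$. For $k\ge2$ it follows from $\ell-h\ge h^2/2$ and $kh^2/4+1/k\ge h$. This proves \eqref{e:claim}.

Set $g_k=\Phi_k-\Phi(z,\zeta)$. Then \eqref{e:step} and \eqref{e:claim} give
\[
(k+1)g_k-kg_{k-1}\le\sum_{i=1}^mc_i\ln\big(\eta_i^k/\eta_i^{k-1}\big)+B/k .
\]
Summing over $k$ and using \eqref{e:Lambda}, we obtain
\[
(k+1)\Phi_k\le\Phi_0+k\Phi(z,\zeta)+R\Lambda(z,\zeta)+B(1+\ln k),
\]
which is \eqref{e:rate}. For an arbitrary $(z,\zeta)\in\dom\Phi$, apply this inequality to the interior pair $(1-\varepsilon)(z,\zeta)+\varepsilon(x^1,\eta^1)$, use the convexity of its right-hand side, and let $\varepsilon\downarrow0$.

\medskip
\ref{t:ii}: A violation of \eqref{e:L} will provide blocks whose scales oscillate and tend to zero, although increasing them would lower the objective. A more slowly decaying block will make this motion compatible with convexity. Two further blocks will turn function values into constraints, and we begin with these.

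\smallskip
\emph{Step 1: Two auxiliary blocks.} There exists $e\in U$ such that $\varphi_e$ is not affine on $J_e$. Indeed, otherwise every $\chi_b$ is constant, every admissible triple satisfies $\nu=f^*(u)$, and \eqref{e:L} holds with $\kappa=0$ by \eqref{e:FY}. If some $\varphi_b$ is not differentiable on $J_b$, we choose $e$ so that $\varphi_e$ is not differentiable at $1$. Note that $e\ne0$, and write $\varphi=\varphi_e$ and $\chi=\chi_e$.

The right derivative of $\varphi$ is monotone and nonconstant. We can therefore choose $r_1<r_2$ in $J_e$ at which it has a finite derivative and such that $\varphi'(r_1)<\varphi'(r_2)$. By Lemma~\ref{l:ray}, $\chi(r_1)<\chi(r_2)$ and, for $r\in\{r_1,r_2\}$, $s$ near $r$, and $u\in\partial f(se)$,
\begin{equation}
\label{e:calm}
\scal eu=\varphi'(r)+O(|s-r|)\qquad\text{and}\qquad f^*(u)=\chi(r)+O(|s-r|).
\end{equation}
Given $N\ge1$, $(x,X)\in\Hi^N\times\R$, and $(\eta,Y)\in\R^N\times\R$, let $p$ and $q$ solve the nonsingular linear systems
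\begin{equation}
\label{e:sys}
\begin{cases}p_1+p_2=-\sum_i\scal{x_i}{e}/\|e\|^2\\ \varphi'(r_1)p_1+\varphi'(r_2)p_2=X\end{cases}
\qquad\text{and}\qquad
\begin{cases}q_1+q_2=-\sum_i\eta_i\\ \chi(r_1)q_1+\chi(r_2)q_2=-Y,\end{cases}
\end{equation}
and define
\[
[x;X]=\big(x,(r_1+p_1)e,(r_2+p_2)e\big)\in\Hi^{N+2},\qquad[\eta;Y]=(\eta,1+q_1,1+q_2)\in\R^{N+2}.
\]
Set $d=\varphi(r_1)+\varphi(r_2)$. As $(p,q)\to0$, the contribution of the last two blocks to $D$ is
\begin{equation}
\label{e:exp}
\sum_{j=1}^2(1+q_j)\,\varphi\Big(\frac{r_j+p_j}{1+q_j}\Big)=d+X+Y+o(\|p\|+\|q\|).
\end{equation}

\emph{Step 2: The case of a kink.} Suppose that $\varphi$ is not differentiable at $1$. Take $u,v\in\partial f(e)$ with $\beta=f^*(u)-f^*(v)>0$. For $\tau>0$, set
\begin{align*}
x&=(e,r_1e,r_2e),& z&=(e,0,0)+\big[\tau e;\,-\tau\scal eu+\tau\beta/4\big],\\
\eta&=(1,1,1),& \zeta&=(1,0,0)+\big[\tau;\,\tau f^*(v)+\tau\beta/4\big].
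\end{align*}
By Lemma~\ref{l:ray}\ref{l:rayiii} and \eqref{e:sys}, the directional derivatives of $D$ at $(x,\eta)$ along $(z-x,0)$ and $(0,\zeta-\eta)$ are at least $\tau\beta/4$. Let $P$ be the segment joining $x$ and $z$, and let $Q$ be the segment joining $\eta$ and $\zeta$. Then $(x,\eta)$ is a constant orbit with uniquely solvable subproblems. However, \eqref{e:exp} and \eqref{e:FY} give $D(z,\zeta)=D(x,\eta)-\tau\beta/2+o(\tau)$, which settles this case for small $\tau$.

\smallskip
\emph{Step 3: The oscillating blocks and the slow block.} From now on, every $\varphi_b$ is differentiable on $J_b$. Admissible triples with $t=1$ then satisfy $\nu=f^*(u)$, so the left-hand side of \eqref{e:L} is nonpositive for them. Take $w\in U$ for which no $\kappa(w)$ exists, and apply Lemma~\ref{l:plane} to the pairs $(\ln t,\scal wu-f(w)-\nu)$. We obtain admissible triples $(\bar u_j,\bar\nu_j,t_j)_{1\le j\le n}$, with bases $b_j$, such that
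\begin{equation}
\label{e:cycle}
\rho=(t_1\cdots t_n)^{1/n}<1\qquad\text{and}\qquad\beta=\sum_{j=1}^n\big(\scal{w}{\bar u_j}-f(w)-\bar\nu_j\big)>0 .
\end{equation}
We extend these data $n$-periodically in $j$.

Since $\varphi'$ is continuous and nonconstant, there are $s_1<s_2<s_3<s_4$ in $J_e$ such that
\[
\lambda=s_1/s_4>\rho,\qquad\varphi'(s_1)<\varphi'(s_2),\qquad\varphi'(s_3)<\varphi'(s_4).
\]
Then $\chi(s_3)<\chi(s_4)$ and $\gamma=s_2/s_3<1$. For a small $c>0$ and every $k\ge0$, choose $\alpha_k\in[s_1,s_2]$ and $\omega_k\in[s_3,s_4]$ such that
\[
A_k:=\varphi'(\alpha_k)=\varphi'(s_2)-\frac{c}{k+1}\qquad\text{and}\qquad N_k:=\chi(\omega_k)=\chi(s_3)+\frac{c}{k+1}.
\]
Set $\sigma_0=1$, $\sigma_k=\sigma_{k-1}\alpha_k/\omega_k$, and $\xi_k=\sigma_k\omega_k$. The sequence $(\omega_k)$ is decreasing because $\chi$ is nondecreasing, and therefore
\begin{equation}
\label{e:geo}
\lambda\sigma_k\le\sigma_{k+1}\le\gamma\sigma_k\qquad\text{and}\qquad\xi_{k+1}\le\gamma\xi_k .
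\end{equation}
For $\delta\in\left]0,1\right]$, define $n+1$ blocks by
\[
\eta_0^k=\delta\sigma_k,\quad x_0^k=\delta\xi_ke,\qquad\text{and}\qquad
\eta_i^k=\delta^2t_{i+1}\cdots t_{i+k},\quad x_i^k=\eta_i^kb_{i+k}\quad(1\le i\le n).
\]
Take $u_0^k\in\partial f(\alpha_ke)$, $\nu_0^k=N_k$, and $(u_i^k,\nu_i^k)=(\bar u_{i+k},\bar\nu_{i+k})$ for $1\le i\le n$. Then $\scal{e}{u_0^k}=A_k$, and the last two inclusions in \eqref{e:opt} hold for every $k\ge1$. Finally, set
\[
F_k=-\delta\sum_{j\ge k}\frac{A_j+A_{j+1}}2(\xi_j-\xi_{j+1})\qquad\text{and}\qquad
G_k=\delta\sum_{j\ge k}\frac{N_j+N_{j+1}}2(\sigma_j-\sigma_{j+1}).
\]
Below, the constants in $O(\cdot)$ are independent of the indices, of $\delta$, and of $\tau\in\left]0,1\right]$. The blocks $1,\dots,n$ are $O(\delta^2\rho^k)$, and $x^k$, $\eta^k$, $F_k$, and $G_k$ are $O(\delta\sigma_k)$.

Let $k\ne l$ and set $\mu=\min\{k,l\}$. Since $(A_j)$ increases and $(N_j)$ decreases,
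\begin{align*}
F_l-F_k+\delta A_k(\xi_l-\xi_k)&=\delta\sum_{j=\mu}^{\max\{k,l\}-1}\Big|\frac{A_j+A_{j+1}}2-A_k\Big|(\xi_j-\xi_{j+1}),\\
G_l-G_k+\delta N_k(\sigma_k-\sigma_l)&=\delta\sum_{j=\mu}^{\max\{k,l\}-1}\Big|\frac{N_j+N_{j+1}}2-N_k\Big|(\sigma_j-\sigma_{j+1}).
\end{align*}
We keep only the term $j=\mu$, use \eqref{e:geo}, and add the contribution of the blocks $1,\dots,n$. This gives a constant $c'>0$, independent of $k$, $l$, and $\delta$, such that
\begin{equation}
\label{e:gap}
\left.\begin{aligned}&F_l-F_k+\scal{u^k}{x^l-x^k}\\&G_l-G_k+\scal{\nu^k}{\eta^k-\eta^l}\end{aligned}\right\}
\ge\frac{c'\delta\sigma_\mu}{(\mu+1)^2}-O(\delta^2\rho^\mu).
\end{equation}
Next, define a competitor by
\[
z=(0,\tau w,\dots,\tau w),\quad\zeta=(0,\tau,\dots,\tau),\quad
F_*=-\tau\sum_{j=1}^n\scal{w}{\bar u_j}+\frac{\tau\beta}4,\quad G_*=\tau\sum_{j=1}^n\bar\nu_j+\frac{\tau\beta}4 .
\]
At each iteration, every triple of the cycle occurs in exactly one of the blocks $1,\dots,n$. Hence
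\begin{equation}
\label{e:comp}
F_*-F_k+\scal{u^k}{z-x^k}=\frac{\tau\beta}4+O(\delta),\qquad
G_*-G_k+\scal{\nu^k}{\eta^k-\zeta}=\frac{\tau\beta}4+O(\delta).
\end{equation}

\emph{Step 4: The sets.} Let $m=n+3$ and set
\[
\hat x^k=[x^k;F_k],\qquad\hat\eta^k=[\eta^k;G_k],\qquad\hat z=[z;F_*],\qquad\hat\zeta=[\zeta;G_*].
\]
Let $P$ be the closed convex hull of $\{\hat z,\hat x^0,\hat x^1,\dots\}$, and let $Q$ be that of $\{\hat\zeta,\hat\eta^0,\hat\eta^1,\dots\}$. Both sets are bounded and finite-dimensional, hence compact. By \eqref{e:exp} and \eqref{e:cycle},
\[
D(\hat z,\hat\zeta)=n\tau f(w)+d+F_*+G_*+o(\tau)=d-\tau\beta/2+o(\tau).
\]
Fix $\tau$ so small that $D(\hat z,\hat\zeta)<d$. For small $\delta$, the pairs $(\hat x^k,\hat\eta^{k-1})$ and $(\hat x^k,\hat\eta^k)$ are interior, they converge, and $D(\hat x^k,\hat\eta^k)\to d$. It remains to show that they satisfy \eqref{e:alt}.

For $k\ge1$, complete $u^k$ and $\nu^k$ to vectors $\hat u^k$ and $\hat\nu^k$ that satisfy the last two inclusions of \eqref{e:opt} in the auxiliary blocks as well. The ratios in these blocks are within $O(\delta\sigma_{k-1})=O(\delta\sigma_k)$ of $r_1e$ and $r_2e$. Thus \eqref{e:calm} and \eqref{e:sys} give, for all $(x,X)$ and $(\eta,Y)$,
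\begin{align*}
\scal{\hat u^k}{[x;X]-\hat x^k}&=X-F_k+\scal{u^k}{x-x^k}+O\big(\delta\sigma_k(\|x-x^k\|+|X-F_k|)\big),\\
\scal{\hat\nu^k}{\hat\eta^k-[\eta;Y]}&=Y-G_k+\scal{\nu^k}{\eta^k-\eta}+O\big(\delta\sigma_k(\|\eta-\eta^k\|+|Y-G_k|)\big).
\end{align*}
By \eqref{e:geo} and \eqref{e:gap}, for $l\ne k$ both $\scal{\hat u^k}{\hat x^l-\hat x^k}$ and $\scal{\hat\nu^k}{\hat\eta^k-\hat\eta^l}$ are at least
\[
\delta\sigma_\mu\Big(\frac{c'}{(\mu+1)^2}-O\big(\delta(\rho/\lambda)^\mu+\delta\gamma^\mu\big)\Big).
\]
Since $\rho/\lambda<1$ and $\gamma<1$, we can fix $\delta$ so small that this exceeds $c'\delta\sigma_\mu/(2(\mu+1)^2)$ for every $\mu$. By \eqref{e:comp}, we can also require that $\scal{\hat u^k}{\hat z-\hat x^k}$ and $\scal{\hat\nu^k}{\hat\eta^k-\hat\zeta}$ exceed $\tau\beta/8$ for every $k$. As $\mu\le k$ and the sets are bounded, for each $k\ge1$ there is $\varepsilon_k>0$ such that
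\begin{equation}
\label{e:sharp}
\scal{\hat u^k}{\hat x-\hat x^k}\ge\varepsilon_k\|\hat x-\hat x^k\|\qquad\text{and}\qquad
\scal{-\hat\nu^k}{\hat\eta-\hat\eta^k}\ge\varepsilon_k\|\hat\eta-\hat\eta^k\|
\end{equation}
at all the points generating $P$ and $Q$. By convexity and continuity, \eqref{e:sharp} holds for all $\hat x\in P$ and $\hat\eta\in Q$. Now $\hat u^k$ is a subgradient of $D(\cdot,\hat\eta^{k-1})$ at $\hat x^k$, and $-\hat\nu^k$ is a subgradient of $D(\hat x^k,\cdot)$ at $\hat\eta^k$. Hence $\hat x^k$ and $\hat\eta^k$ are the unique solutions in \eqref{e:alt}.

Finally, if $f$ is G\^ateaux differentiable on $U$, its restriction to a finite-dimensional subspace is continuously differentiable there. The first inequality in \eqref{e:sharp} for $k=1$ then persists, with $\varepsilon_1/2$, when $\hat\eta^0$ is slightly perturbed. Thus $\hat x^1$ and all later iterates are unchanged.
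\end{proof}

\begin{remark}
If we keep only the points $\hat x^l$ and $\hat\eta^l$ with $l\le K$ in Step 4, then $P$ and $Q$ become polytopes and the first $K$ iterations are unchanged. Hence, when \eqref{e:L} fails, there is no convergence rate that is uniform over polytopes, even in a fixed dimension, inside a fixed compact set, and from a fixed starting point.
\end{remark}

We now specialize to Csisz\'ar divergences, for which neither boundedness nor interiority has to be assumed. Let $\triangle_m$ be the probability simplex of $\R^m$.

\begin{theorem}
\label{t:div}
Let $\varphi\in\Gamma_0(\R)$ be such that $\inter\dom\varphi=\RPP$, suppose that $\varphi$ is not affine on $\RPP$, and set $D(x,\eta)=\sum_i\persp\varphi(x_i,\eta_i)$. The following are equivalent:
\begin{enumerate}
\item\label{d:i} For every $m$, all closed convex sets $P,Q\subset\triangle_m$ that meet $\RPP^m$, and every $\eta^0\in Q\cap\RPP^m$, the iterates \eqref{e:alt} with $F=\iota_P$ and $G=\iota_Q$ satisfy $D(x^k,\eta^k)\to D_*:=\min_{P\times Q}D$.
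\item\label{d:ii} $\varphi$ satisfies \eqref{e:L}.
\item\label{d:iii} $\varphi$ is of class $C^2$ on $\RPP$ and satisfies \eqref{e:mono}.
\end{enumerate}
In this case,
\begin{equation}
\label{e:divrate}
D(x^k,\eta^k)-D_*\le\frac{D(x^1,\eta^0)-D_*+2\varphi''(1)\big(1+\ln(k/\min_i\eta_i^0)\big)}{k+1}.
\end{equation}
\end{theorem}
\begin{proof}
Write $\chi(s)=s\varphi'(s)-\varphi(s)$.

\ref{d:ii}$\Rightarrow$\ref{d:iii}: For $0<s<r$, the first inequality in \eqref{e:two}, used in both orders, gives
\[
\frac{\kappa(r)}r\ln\frac rs\le\varphi'(r)-\varphi'(s)\le\frac{\kappa(s)}s\ln\frac rs .
\]
Thus $\kappa(s)/s$ is nonincreasing. Since $\kappa$ is nondecreasing, it is continuous, and the same inequalities yield $\varphi''(s)=\kappa(s)/s^2$.

\ref{d:iii}$\Rightarrow$\ref{d:ii}: Set $\kappa(s)=s^2\varphi''(s)$. By \eqref{e:mono}, $\varphi'\circ\exp$ is concave and $\chi\circ\exp$ is convex. Their tangent inequalities at $\ln w$ give
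\[
w\varphi'(tb)-\varphi(w)-\chi(b)=w\big(\varphi'(tb)-\varphi'(w)\big)-\big(\chi(b)-\chi(w)\big)
\le\kappa(w)\Big(\ln\frac{tb}w-\ln\frac bw\Big)=\kappa(w)\ln t .
\]

\ref{d:iii}$\Rightarrow$\ref{d:i}: We have $\varphi''(1)>0$, since otherwise \eqref{e:mono} forces $\varphi''=0$. The tangent inequalities at $w=1$ show that $\varphi'(s)\to-\infty$ as $s\downarrow0$ and that $\chi(s)\to+\infty$ as $s\to+\infty$. Therefore, when one argument of $\persp\varphi$ is fixed and positive, the derivative with respect to the other tends to $-\infty$ at $0$. Each subproblem has a solution by compactness. This solution is strictly positive, since otherwise a small step towards a strictly positive feasible vector would lower the value. So the orbit is interior and bounded, and Theorem~\ref{t:main}\ref{t:i} applies.

Moreover, \eqref{e:mono} gives $\kappa(s)\le\varphi''(1)\max\{1,s\}$. Hence \eqref{e:Lambda} holds on $P\times Q$ with the constant function $\Lambda=2\varphi''(1)$. The proof of \eqref{e:rate} with this choice, together with $R\le-\ln\min_i\eta_i^0$, yields \eqref{e:divrate}.

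\ref{d:i}$\Rightarrow$\ref{d:ii}: Suppose that \eqref{e:L} fails, and take $P$ and $Q$ from the proof of Theorem~\ref{t:main}\ref{t:ii}. They consist of nonnegative vectors. By the first rows of \eqref{e:sys}, the sum of the coordinates is a constant $M_P$ on $P$ and a constant $M_Q$ on $Q$. Take $M>\max\{M_P,M_Q\}$, append the constant coordinate $M-M_P$ to $P$ and $M-M_Q$ to $Q$, and divide by $M$. Since $D$ is positively homogeneous, this produces a strictly positive orbit in a simplex which contradicts \ref{d:i}.
\end{proof}

Our last result concerns free scales, that is, $G=0$. If $\varphi\ge0$ vanishes only at $1$, the second step of \eqref{e:alt} gives $\eta^k=x^k$. We obtain the entropy-like proximal method of \cite{IST}, with constant step size,
\begin{equation}
\label{e:prox}
x^k\in\underset{x\in\R^m}{\Argmin}\Big(F(x)+\sum_{i=1}^mx_i^{k-1}\varphi\big(x_i/x_i^{k-1}\big)\Big).
\end{equation}
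The implication \ref{p:i}$\Rightarrow$\ref{p:ii} below goes back to \cite{IST,Teboulle}, and we include a proof for completeness. The converse is the new part.

\begin{theorem}
\label{t:prox}
Let $\varphi\in\Gamma_0(\R)$ be differentiable on $U=\inter\dom\varphi$, where $1\in U\subset\RPP$. Suppose that $\varphi(1)=\varphi'(1)=0$ and that $\varphi''(1)$ exists and is strictly positive. The following are equivalent:
\begin{enumerate}
\item\label{p:i} $\varphi'(t)\le\varphi''(1)\ln t$ for every $t\in U$.
\item\label{p:ii} For every $m$ and every $F\in\Gamma_0(\R^m)$, every bounded interior orbit of \eqref{e:prox} satisfies $F(x^k)\to\inf_{\RP^m}F$.
\end{enumerate}
If \ref{p:i} fails, then \ref{p:ii} fails for a function $F$ with compact domain and a nonempty open set of starting points.
\end{theorem}
\begin{proof}
\ref{p:i}$\Rightarrow$\ref{p:ii}: For $k\ge2$, set $t_i=x_i^k/x_i^{k-1}$ and $u_i^k=\varphi'(t_i)$, so that $-u^k\in\partial F(x^k)$. Then
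\[
F(x^{k-1})-F(x^k)\ge\sum_ix_i^{k-1}(t_i-1)\varphi'(t_i)\ge0 .
\]
Since the orbit is bounded, $F(x^k)$ has a finite limit. Let $\varepsilon>0$ satisfy $1-\varepsilon\in U$. Distinguishing the cases $t\le1-\varepsilon$ and $t>1-\varepsilon$, we see that $-t\varphi'(t)\le(t-1)\varphi'(t)/\varepsilon+|\varphi'(1-\varepsilon)|$ on $U$. Set $M=\sup_k\sum_ix_i^k$. For $z\in\dom F\cap\RP^m$ we obtain
\[
F(x^k)-F(z)\le\scal{u^k}{z-x^k}\le\varphi''(1)\sum_iz_i\ln\frac{x_i^k}{x_i^{k-1}}+\frac{F(x^{k-1})-F(x^k)}\varepsilon+M|\varphi'(1-\varepsilon)| .
\]
Average over $2\le k\le K$, let $K\to+\infty$, and then let $\varepsilon\downarrow0$.

\ref{p:ii}$\Rightarrow$\ref{p:i}: Suppose that \ref{p:i} fails. Then no $\kappa$ satisfies $\varphi'\le\kappa\ln$ on $U$, because tangency at $1$ forces $\kappa=\varphi''(1)$. Lemma~\ref{l:plane} gives \eqref{e:cycle} with $w=b_j=1$, $\bar\nu_j=0$, and $\bar u_j=\varphi'(t_j)$. Choose $s_1$ and $s_2$ in $U$ with $\rho<s_1<s_2<1$ and $\varphi'(s_1)<\varphi'(s_2)$. Repeat Step 3 of the proof of Theorem~\ref{t:main} with $e=\tau=1$, $s_3=s_4=\omega_k=1$, and $N_k=0$.

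Now $x^k=\eta^k$ and $F_*=-3\beta/4$, and the relations involving $F_k$ in \eqref{e:gap} and \eqref{e:comp} remain valid. Let $F$ be the largest lower semicontinuous convex function such that $F(z)\le F_*$ and $F(x^l)\le F_l$ for all $l$. Its domain is the closed convex hull of these points. As in Step 4, for small $\delta$ there are $\varepsilon_k>0$ such that
\[
F(x)\ge F_k-\scal{u^k}{x-x^k}+\varepsilon_k\|x-x^k\|\qquad(x\in\R^{n+1}),
\]
because the right-hand side is convex and lies below the prescribed values. Hence $F(x^k)=F_k$, $-u^k\in\partial F(x^k)$, and $x^k$ is the unique solution in \eqref{e:prox}. By continuity of $\varphi'$, a small perturbation of $x^0$ does not change $x^1$. Finally, $F(x^k)\to0>F_*\ge F(z)$.
\end{proof}

\section{Examples}
\label{sec:4}
We now apply the criteria to standard divergences, to the functions considered in \cite{BV}, and to penalty methods.

\begin{example}
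Theorem~\ref{t:div} yields the following table, in which $\varphi''$ is given up to a positive factor.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
Divergence & $\varphi''(t)$ & Theorem~\ref{t:div}\ref{d:i} holds\\
\hline
Kullback--Leibler, its reverse, Hellinger & $t^{-1}$, $t^{-2}$, $t^{-3/2}$ & yes\\
Jensen--Shannon & $1/(t(1+t))$ & yes\\
Jeffreys & $t^{-1}+t^{-2}$ & yes\\
Power divergence of order $\alpha$ & $t^{\alpha-2}$ & if and only if $0\le\alpha\le1$\\
Pearson, Neyman & $1$, $t^{-3}$ & no\\
Triangular (Le Cam) & $(1+t)^{-3}$ & no\\
Total variation & $\varphi$ has a kink & no\\
\hline
\end{tabular}
\end{center}
\end{example}

\begin{example}
\label{ex:origin}
Suppose that $0\in U$. Then \eqref{e:L} holds if and only if $f-f(0)$ is positively homogeneous on $U$, in which case the variable and the scale are decoupled at interior pairs. Indeed, the base $b=0$ is compatible with every $t>0$, so letting $t\downarrow0$ in \eqref{e:L} forces $\kappa=0$. By \eqref{e:two}, every $\varphi_e$ is then affine on $J_e$. The converse was observed in Step 1 of the proof of Theorem~\ref{t:main}\ref{t:ii}.

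Consequently, alternating minimization can fail for $f=\|\cdot\|^2/2$, for Huber's function, and for each of the three penalty functions in \cite[Section~4]{BV}, including $x\mapsto\sum_ie^{x_i-1}$ and $x\mapsto\ln\sum_ie^{x_i}$.
\end{example}

\begin{remark}
In the problems of Theorem~\ref{t:main}\ref{t:ii}, a minimizer exists and $P\times Q$ meets $\inter\dom D$. The Douglas--Rachford algorithm applied to $\iota_{P\times Q}$ and $D$ therefore produces a sequence converging weakly to a minimizer \cite[Section~28.3]{BC}. It needs only the projections onto $P$ and $Q$ and the formula of \cite[Theorem~3.1]{BV}. The joint proximal step thus solves the very problems on which \eqref{e:alt} fails.
\end{remark}

\begin{example}
Suppose that $U$ is a cone on which $f$ is differentiable.
\begin{enumerate}
\item If $\nabla f(tb)=\nabla f(b)+(\ln t)a$ for some $a\in\Hi$ and all $b\in U$ and $t>0$, then \eqref{e:FY} gives \eqref{e:L} with $\kappa(w)=\scal wa$, which is nonnegative by monotonicity of $\nabla f$. This covers the negative Shannon and von Neumann entropies.
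\item If $f(tb)=f(b)-\vartheta\ln t$ for some $\vartheta>0$ and all $b\in U$ and $t>0$, then admissible triples satisfy $f^*(u)=\nu+\vartheta\ln t$, and \eqref{e:FY} gives \eqref{e:L} with $\kappa=\vartheta$. This covers logarithmically homogeneous barriers such as $-\ln\det$.
\end{enumerate}
For differentiable functions, the left-hand side of \eqref{e:L} is linear in $f$. Hence Theorem~\ref{t:main}\ref{t:i} also applies to positive combinations of these non-radial functions, for instance to $X\mapsto\operatorname{tr}(X\ln X)-\ln\det X$ on positive definite matrices.
\end{example}

\begin{example}
Let $\varphi$ be as in Theorem~\ref{t:prox} and strictly convex, and set $\theta=\varphi^*$. For the program of minimizing a convex function $g$ subject to $u\le0$, the method of multipliers with penalty $\theta$ and a fixed parameter \cite{Bertsekas,PT} reads
\begin{equation}
\label{e:mult}
u^k\in\underset{u}{\Argmin}\Big(g(u)+\sum_ix_i^{k-1}\theta(u_i)\Big),\qquad x_i^k=x_i^{k-1}\theta'(u_i^k).
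\end{equation}
Condition \ref{p:i} of Theorem~\ref{t:prox} means that
\begin{equation}
\label{e:dom}
\theta'(s)\ge\exp\big(\theta''(0)s\big)\quad\text{for every }s\in\varphi'(U).
\end{equation}
It holds for the exponential penalty and for the modified logarithmic barrier. It fails for the log-sigmoid penalty \cite{Polyak}, for which $\theta'(s)=2/(1+e^{-s})$. It also fails for the exponential penalty once it is continued by a quadratic beyond a threshold, however large.

Suppose that \eqref{e:dom} fails. Take $F$, $x^k$, and $u^k$ from the proof of Theorem~\ref{t:prox}, and set $g(u)=F^*(-u)$, which is a Lipschitz convex function. Since $-x^k\in\partial g(u^k)$, these sequences satisfy \eqref{e:mult}. However, $\sum_{i=1}^nu_i^k=\beta>0$ for every $k$. Thus the iterates, and all their weighted averages, stay at distance at least $\beta/\sqrt n$ from the feasible set. Restricting $g$ to a large box makes the program solvable without affecting these iterates. Variants in which the penalty parameters depend on the multipliers, as in \cite{BZ}, are different algorithms and are not covered by this example.
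\end{example}

\section{Conclusions}
We have shown that inequality \eqref{e:L} separates the perspective functions that can always be minimized along bounded interior alternating orbits from those that cannot. This identifies all the divergences for which the Csisz\'ar--Tusn\'ady theorem holds on finite alphabets, and the same construction identifies the kernels for which the entropy-like proximal method is always convergent. Our positive results concern objective values. We do not know whether \eqref{e:L} also implies the convergence of the iterates, or whether the logarithm in \eqref{e:rate} can be removed.

\end{document}
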